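# A Short Proof of Convergence Rates for the Data-Driven Lasso in High-Dimensional Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock, Pedersen and Sørensen (2024) showed that a Lasso whose penalty is computed from the data alone attains the usual rates in large vector autoregressions. Their proof combines blocking, moderate deviation theory for self-normalized sums, and a maximal inequality under functional dependence. We give a short, self-contained proof in which all concentration bounds come from the scalar inequality $e^{x-x^2/6}\le 1+x+x^2/3$. It recovers their theorem in full. It also allows a growing lag order, requires only summable moving average coefficients, and covers all penalty updates simultaneously. Their rates for the post-Lasso and square-root Lasso follow with little extra work.

## 1 Introduction

A vector autoregression (VAR) with many variables may have more coefficients than observations, and the Lasso is a standard way to estimate it. Error bounds are known for Gaussian innovations [Basu and Michailidis (2015), Kock and Callot (2015)] and for heavier tails [Wong et al. (2020), Masini et al. (2022)]. These bounds call for a penalty that depends on unknown features of the process. Kock, Pedersen and Sørensen (2024), henceforth KPS, removed this dependence by adapting the iterative penalization of Belloni et al. (2012).

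Penalties of this kind are customarily justified by moderate deviation theory; see the survey by Chetverikov (2024). The proof of the main theorem of KPS, which is the only proof we know of, follows that route. It introduces infeasible loadings built from block sums and proceeds through fifteen lemmas. It also imports a moderate deviation theorem for dependent data [Gao et al. (2022)] and a sub-Weibull concentration theorem [Kuchibhotla and Chakrabortty (2022)].

The proof given here consists of four short lemmas and an induction. Beyond elementary inequalities, it uses only backward martingale convergence and Kolmogorov's zero-one law. Three observations make this possible.

First, the scores are martingales, and the penalty exceeds a Gaussian quantile by a fixed factor $c>1$. An exponential tail bound with the correct variance therefore suffices, so neither blocks nor an approximation of the tail is needed. Second, the same exponential bound controls all the sample moments in the proof, because each is an average of products of two or four linear processes. Third, the loadings are Lipschitz functions of the current estimate. The iteration can thus be analyzed deterministically on a single event.

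The tools themselves are known. The exponential inequality is due to Delyon (2009); see also Bercu and Touati (2019). Sample moments are handled by martingale projections, as in Wu (2005) and Wu and Wu (2016). The deterministic Lasso argument goes back to Bickel et al. (2009) and van de Geer and Bühlmann (2009). The plan of showing that the initial loadings are conservative and the updated ones consistent is that of Belloni et al. (2012) and KPS. For counting processes, Gaïffas and Guilloux (2012) and Hansen et al. (2015) used martingale inequalities to design data-driven Lasso weights. Our contribution is to show that these tools suffice for the unmodified KPS algorithm, under weaker conditions than KPS impose.

### Outline

Section 2 recalls the model and the algorithm. Section 3 states the theorem and checks that it contains Theorem 1 of KPS. Section 4 treats the post-Lasso and the square-root Lasso (sqrt-Lasso). Appendices A–C contain the entire proof of the main theorem, and Appendix D proves the results of Section 4.

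### Notation

Let $[k]:=\{1,\dots,k\}$. Vector norms are written $\|\cdot\|_{\ell_r}$, and $\|X\|_r:=(\mathrm E|X|^r)^{1/r}$ for a random scalar $X$. The standard normal distribution function is $\Phi$. The model, including its dimension $p\ge2$ and lag order $q$, may change with the sample size $n\ge3$. Constants are non-random and free of $n$. We write $x_n\lesssim y_n$ if $x_n/y_n$ is bounded, and use $\lesssim_{\mathrm P}$ for boundedness in probability. Throughout,
$$L:=\ln(pqn).$$

## 2 Model and Penalization Algorithm

Let $\{Y_t\}_{t\in\mathbb Z}$ be the stationary solution in $\mathbb R^p$ of
$$Y_t=\sum_{j=1}^q\Theta_{0j}Y_{t-j}+\varepsilon_t,$$
observed for $1-q\le t\le n$. With $Z_t:=(Y_t^\top,\dots,Y_{t-q+1}^\top)^\top$, equation $i$ reads
$$Y_{t,i}=Z_{t-1}^\top\beta_{0i}+\varepsilon_{t,i},$$
where $\beta_{0i}^\top$ is row $i$ of $[\Theta_{01}:\cdots:\Theta_{0q}]$. Each $\beta_{0i}$ has at most $s\ge1$ non-zero entries. The companion matrix $\widetilde\Theta_0$ has $[\Theta_{01}:\cdots:\Theta_{0q}]$ as its first block row, identity blocks just below the diagonal, and zeros elsewhere.

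Fix a constant $c>1$ (KPS use $c=1.1$) and put
$$\gamma_n:=\frac{0.1}{\ln\max\{n,pq\}},\qquad z:=\Phi^{-1}\Big(1-\frac{\gamma_n}{2p^2q}\Big),\qquad \lambda_n^*:=2c\sqrt n\,z.$$
A *Lasso estimate for equation $i$ with loadings* $w=(w_1,\dots,w_{pq})$ is any minimizer over $\beta\in\mathbb R^{pq}$ of
$$\widehat Q_i(\beta)+\frac{\lambda_n^*}{n}\sum_{j=1}^{pq}w_j|\beta_j|,\qquad \widehat Q_i(\beta):=\frac1n\sum_{t=1}^n(Y_{t,i}-Z_{t-1}^\top\beta)^2.\tag{2.1}$$
The KPS algorithm obtains its loadings from the functions
$$\widehat\upsilon_{i,j}(\beta):=\Big(\frac1n\sum_{t=1}^n(Y_{t,i}-Z_{t-1}^\top\beta)^2Z_{t-1,j}^2\Big)^{1/2},\qquad i\in[p],\ j\in[pq].$$

> **Algorithm 1 (KPS).** For each $i\in[p]$:
>
> **Initialize:** Let $\widehat\beta_i^{(0)}$ be a Lasso estimate with loadings $w_j=\widehat\upsilon_{i,j}(0)$.
>
> **Update:** For $k=1,\dots,K$, let $\widehat\beta_i^{(k)}$ be a Lasso estimate with loadings $w_j=\widehat\upsilon_{i,j}(\widehat\beta_i^{(k-1)})$.

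Let $\|\delta\|_{2,n}^2:=n^{-1}\sum_{t=1}^n(Z_{t-1}^\top\delta)^2$. The bounds to be proved for an estimation error $\delta$ are
$$\|\delta\|_{2,n}\le C\sqrt{\frac{sL}{n}},\qquad \|\delta\|_{\ell_1}\le C\sqrt{\frac{s^2L}{n}},\qquad \|\delta\|_{\ell_2}\le C\sqrt{\frac{sL}{n}}.\tag{2.2}$$

## 3 Assumptions and Performance Guarantees for Algorithm 1

**Assumption 1 (Innovations).** For i.i.d. random vectors $\{\eta_t\}_{t\in\mathbb Z}$ and constants $\bar q\in\mathbb N_0$ and $a_1,a_2,\alpha>0$, the following hold, where $\mathrm E_t$ denotes expectation given $\mathcal F_t:=\sigma(\eta_u:u\le t)$.

1. $\varepsilon_t=F(\eta_{t-\bar q},\dots,\eta_t)$ for a measurable map $F$.
2. $\|u^\top\varepsilon_0\|_r\le a_1r^{1/\alpha}\|u\|_{\ell_2}$ for all $u\in\mathbb R^p$ and $r\ge1$.
3. Almost surely, $\mathrm E_{t-1}[\varepsilon_{t,i}]=0$ and $\mathrm E_{t-1}[\varepsilon_{t,i}^2]\ge a_2$ for all $t$ and $i$.

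Part 2 is the joint sub-Weibull condition of KPS, written out.

**Assumption 2 (Companion Matrix).** The spectral radius of $\widetilde\Theta_0$ is below one. For a constant $B$, the rows of the upper-left $p\times p$ blocks $\Psi_h$ of $\widetilde\Theta_0^h$ satisfy
$$\max_{i\in[p]}\sum_{h=0}^\infty\|(\Psi_h)_{i,\cdot}\|_{\ell_2}\le B.$$

The stationary solution is then $Y_t=\sum_{h\ge0}\Psi_h\varepsilon_{t-h}$. Since $\Psi_0$ is the identity, $B\ge1$.

**Assumption 3 (Covariance).** Every eigenvalue of $\Sigma:=\mathrm E[Z_0Z_0^\top]$ is at least $d$, for a constant $d>0$.

**Assumption 4 (Growth and Sparsity).** $s^2L^{1+4/\alpha}=o(n)$ and $L^{1+8/\alpha}=o(n)$.

**Theorem 1 (Rates for the Data-Driven Lasso).** *Under Assumptions 1–4 there is a constant $C$ such that, with probability tending to one, the errors $\widehat\beta_i^{(K)}-\beta_{0i}$ obey (2.2) simultaneously for all $i\in[p]$, all $K\in\mathbb N_0$ and all choices of minimizers in Algorithm 1.*

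**Remark 1 (Theorem 1 of KPS Is a Special Case).** Assumptions 1 and 3 and the spectral radius condition are the same as in KPS. They further take $q$ and $K$ constant, so that $L\lesssim\ln(pn)$ and (2.2) gives their three rates. For constants $b_1,b_2>0$ and $\tau\in(\frac12,1]$, they assume
$$\max_i\|(\Psi_h)_{i,\cdot}\|_{\ell_2}\le b_1e^{-b_2h^\tau}\ \ (h\ge1),\qquad s^2(\ln(pn))^{1/\tau+\widetilde C(2,\alpha)}=o(n),\qquad(\ln p)^{C(\alpha,\tau)}=o(n).$$
Here $\widetilde C(x,\alpha):=\max\{2x/\alpha,\,1+x/\alpha\}$ and
$$C(\alpha,\tau):=\max\Big\{\widetilde C(4,\alpha)\frac{1+4\tau}{4\tau-1},\ \frac{1+4\tau}{4\tau-2},\ \frac{1+4\tau}{\tau}\Big\}.$$

The first condition gives the summability in Assumption 2. The second gives the first half of Assumption 4, because $1/\tau+\widetilde C(2,\alpha)\ge1+4/\alpha$. Finally, $C(\alpha,\tau)\ge\max\{40/(3\alpha),5\}$, so
$$1+8/\alpha\le\big(\tfrac15+\tfrac35\big)C(\alpha,\tau).$$
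Every power of $\ln n$ is $o(n)$, so the third condition gives the second half of Assumption 4. ◇

## 4 Performance Guarantees for the Post-Lasso and Sqrt-Lasso

The next two results are not needed for Theorem 1. By Remark 1, they contain Theorems 2 and 3 of KPS.

A post-Lasso estimate $\widetilde\beta_i^{(K)}$ minimizes $\widehat Q_i$ among vectors that vanish outside the support of $\widehat\beta_i^{(K)}$. Let $\phi_{\max}(m,\Sigma)$ be the largest eigenvalue among the principal submatrices of $\Sigma$ of order at most $m$.

**Theorem 2 (Rates for the Post-Lasso).** *Under Assumptions 1–4 and $\limsup_n\phi_{\max}(s\ln n,\Sigma)<\infty$, the conclusion of Theorem 1 holds for $\widetilde\beta_i^{(K)}$.*

A sqrt-Lasso estimate $\dot\beta_i$ [Belloni et al. (2011)], tuned as in KPS, minimizes
$$\widehat Q_i(\beta)^{1/2}+\frac{\lambda_n^*}{2n}\sum_{j=1}^{pq}\dot\upsilon_j|\beta_j|,\qquad\dot\upsilon_j:=\Big(\frac1n\sum_{t=1}^nZ_{t-1,j}^2\Big)^{1/2}.\tag{4.1}$$

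**Theorem 3 (Rates for the Sqrt-Lasso).** *Under Assumptions 1–4 with $\bar q=0$, there is a constant $C$ such that, with probability tending to one, all errors $\dot\beta_i-\beta_{0i}$, $i\in[p]$, obey (2.2).*

# Appendices

## A Auxiliary Results

### A.1 A Martingale Inequality

Part 1 below is due to Delyon (2009). Part 2 is a weak form of the inequality of Burkholder (1973), which we deduce from Part 1 in the spirit of de la Peña et al. (2004).

**Lemma A.1.** *Let $D_1,\dots,D_n$ be square-integrable martingale differences for a filtration $\{\mathcal G_t\}$, and put*
$$M:=\sum_{t=1}^nD_t,\qquad V:=\frac13\sum_{t=1}^n\big(D_t^2+2\mathrm E[D_t^2\mid\mathcal G_{t-1}]\big).$$

1. *For $\theta>0$ and $x\ge0$, $\ \mathrm P(|M|>\theta V/2+x/\theta)\le2e^{-x}$.*
2. *For $r\in\mathbb N$, $\ \|M\|_r\le2\sqrt{rn}\,\max_t\|D_t\|_{2r}$.*

*Proof.* The polynomial $1+y+y^2/3$ is positive on $\mathbb R$. The function $\ln(1+y+y^2/3)-y+y^2/6$ vanishes at zero, and its derivative $y^3/(9+9y+3y^2)$ has the sign of $y$. Hence $e^{y-y^2/6}\le1+y+y^2/3$ for all $y$, and
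$$\mathrm E\big[e^{\pm\theta D_t-\theta^2D_t^2/6}\mid\mathcal G_{t-1}\big]\le1+\frac{\theta^2}3\mathrm E[D_t^2\mid\mathcal G_{t-1}]\le\exp\Big(\frac{\theta^2}3\mathrm E[D_t^2\mid\mathcal G_{t-1}]\Big).$$
Successive conditioning gives $\mathrm E\,e^{\pm\theta M-\theta^2V/2}\le1$, and Markov's inequality gives Part 1.

For Part 2 we may assume $\sigma:=\max_t\|D_t\|_{2r}\in(0,\infty)$. Let $W:=\max\{\theta|M|-\theta^2V/2,\,0\}$. By Part 1, $\mathrm P(W>x)\le2e^{-x}$, so $\mathrm EW^r\le2\,r!\le(2r)^r$. The inequalities of Minkowski and Jensen give $\|V\|_r\le n\sigma^2$. Therefore $\|M\|_r\le\theta n\sigma^2/2+2r/\theta$. Take $\theta=2\sqrt{r/n}/\sigma$. ∎

### A.2 Maximal Inequality for Products

For $m\in\mathbb N$, let $\mathcal X_m$ be the set of processes $\{X_t\}$ that are products of $m$ factors, with repetition allowed, from the list
$$\varepsilon_{t,i},\qquad Y_{t,i},\qquad Z_{t-1,j}\qquad(i\in[p],\ j\in[pq]).$$
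These processes are stationary and adapted to $\{\mathcal F_t\}$, and $|\mathcal X_m|\le(3pq)^m\le e^{mL}$.

**Lemma A.2.** *Under Assumptions 1 and 2, for each constant $m$, every $X\in\mathcal X_m$ has $\mathrm E|X_0|\le(a_1Bm^{1/\alpha})^m$, and*
$$\max_{X\in\mathcal X_m}\bigg\{\Big|\frac1n\sum_{t=1}^nX_t-\mathrm EX_0\Big|+\Big|\frac1n\sum_{t=1}^n\mathrm E_{t-1}X_t-\mathrm EX_0\Big|\bigg\}\lesssim_{\mathrm P}\sqrt{\frac{L^{1+2m/\alpha}}n}.$$

*Proof.* The $k$th factor of $X_t$ has the form $\sum_{\ell\ge0}u_{k,\ell}^\top\varepsilon_{t-\ell}$ with non-random coefficients satisfying $\sum_\ell\|u_{k,\ell}\|_{\ell_2}\le B$. This includes the factors $Z_{t-1,j}$, since lagging a process only shifts its coefficients. By Assumption 1.2 and Minkowski's inequality, for all $I\subseteq\mathbb N_0$ and $r\ge1$,
$$\Big\|\sum_{\ell\in I}u_{k,\ell}^\top\varepsilon_{t-\ell}\Big\|_r\le a_1r^{1/\alpha}\sum_{\ell\in I}\|u_{k,\ell}\|_{\ell_2}\le a_1Br^{1/\alpha}.\tag{A.1}$$
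The bound on $\mathrm E|X_0|$ follows from Hölder's inequality.

**Step 1: Decomposition into martingales.** Put $D_{t,h}:=\mathrm E_{t-h}X_t-\mathrm E_{t-h-1}X_t$. By backward martingale convergence and the zero-one law, $\mathrm E_{t-h}X_t\to\mathrm EX_0$ almost surely as $h\to\infty$. Thus
$$X_t-\mathrm EX_0=\sum_{h\ge0}D_{t,h},\qquad\mathrm E_{t-1}X_t-\mathrm EX_0=\sum_{h\ge1}D_{t,h}.$$
Each of the two deviations in the lemma is therefore at most
$$R_X:=\sum_{h\ge0}\Big|\frac1n\sum_{t=1}^nD_{t,h}\Big|.$$
For fixed $h$, the $D_{t,h}$ are martingale differences for the filtration $\{\mathcal F_{t-h}\}_t$.

**Step 2: Size of the differences.** The vector $\varepsilon_{t-\ell}$ involves $\eta_{t-h}$ only if $\ell\in I_h:=\{\ell\in\mathbb N_0:h-\bar q\le\ell\le h\}$. Delete these terms from every factor of $X_t$, and call the resulting product $X_t'$. Then $\eta_{t-h}$ is independent of $\sigma(X_t',\mathcal F_{t-h-1})$, so $\mathrm E_{t-h}X_t'=\mathrm E_{t-h-1}X_t'$. By Jensen's inequality, $\|D_{t,h}\|_{2r}\le2\|X_t-X_t'\|_{2r}$.

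Now pass from $X_t$ to $X_t'$ one factor at a time, using Hölder's inequality and (A.1) with exponent $2mr$. This gives
$$\|D_{t,h}\|_{2r}\le2a_1^m(2mr)^{m/\alpha}B^{m-1}\sum_{k=1}^m\sum_{\ell\in I_h}\|u_{k,\ell}\|_{\ell_2}.$$

**Step 3: Summation.** Every $\ell$ lies in exactly $\bar q+1$ of the sets $I_h$. Applying Part 2 of Lemma A.1 for each $h$ and summing, we get
$$\|R_X\|_r\le4m(\bar q+1)(a_1B)^m(2mr)^{m/\alpha}\sqrt{r/n},\qquad r\in\mathbb N.$$
Take $r=\lceil L\rceil$, so that $|\mathcal X_m|^{1/r}\le e^m$. Then
$$\mathrm E\max_XR_X\le\Big(\sum_X\mathrm ER_X^r\Big)^{1/r}\le e^m\max_X\|R_X\|_r\lesssim\sqrt{L^{1+2m/\alpha}/n}.$$
Markov's inequality completes the proof. ∎

## B Main Steps in Proving Theorem 1

Assumptions 1–4 are in force from here on. Put $\mu:=z/\sqrt n$, so that $\lambda_n^*/n=2c\mu$. Since $z>0$ and $1-\Phi(z)\le e^{-z^2/2}$, we have $z^2\le2\ln(2p^2q/\gamma_n)\lesssim L$. With Assumption 4, this gives
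$$\mu\lesssim\sqrt{L/n}\qquad\text{and}\qquad s\mu\to0.\tag{B.1}$$

Define the scores, the Gram matrix and its entrywise error by
$$S_i:=\frac1n\sum_{t=1}^nZ_{t-1}\varepsilon_{t,i},\qquad\widehat\Sigma:=\frac1n\sum_{t=1}^nZ_{t-1}Z_{t-1}^\top,\qquad\Delta:=\max_{j,l}|\widehat\Sigma_{j,l}-\Sigma_{j,l}|.$$

We compare the loadings with the non-random numbers $\upsilon_{i,j}:=\|\varepsilon_{0,i}Z_{-1,j}\|_2$. Assumptions 1.3 and 3 give $\upsilon_{i,j}^2\ge a_2\Sigma_{j,j}\ge a_2d$. Together with the moment bound in Lemma A.2 for $m=4$, this yields
$$\underline\upsilon:=\sqrt{a_2d}\ \le\ \upsilon_{i,j}\ \le\ \overline\upsilon:=(4^{1/\alpha}a_1B)^2.$$
Fix the constants
$$\kappa:=\frac{c-1}{c+2}\,\underline\upsilon\in(0,\underline\upsilon),\qquad A:=4c\overline\upsilon.$$
Call loadings $w$ *admissible for equation $i$* if
$$\upsilon_{i,j}-\kappa\le w_j\le2\overline\upsilon\qquad\text{for all }j\in[pq].$$
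In particular, $w$ is admissible if $\max_j|w_j-\upsilon_{i,j}|\le\kappa$. Let $\mathcal E$ be the event on which
$$|S_{i,j}|\le\mu(\upsilon_{i,j}+\kappa)\ \text{ for all }i,j,\qquad\text{and}\qquad s\Delta\le\frac{d\kappa^2}{2A^2}.$$

**Lemma B.1 (Master Lemma).** *There is a constant $C_0$ such that, on $\mathcal E$, for every $i$ and every Lasso estimate $\widehat\beta$ for equation $i$ with admissible loadings, $\delta:=\widehat\beta-\beta_{0i}$ satisfies*
$$\max\big\{\|\delta\|_{2,n},\ \|\delta\|_{\ell_1}/\sqrt s,\ \|\delta\|_{\ell_2}\big\}\le C_0\mu\sqrt s.$$

**Lemma B.2 (Deviation Bound).** $\mathrm P(\mathcal E)\to1$.

Given these lemmas and (B.1), Theorem 1 reduces to showing that, with probability tending to one, every loading vector produced by Algorithm 1 is admissible.

## C Proofs of Lemmas B.1–B.2 and Theorem 1

### C.1 Proof of the Master Lemma (Lemma B.1)

On $\mathcal E$, admissibility and the choice of $\kappa$ give
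$$c\mu w_j-|S_{i,j}|\ge\mu\big[(c-1)\upsilon_{i,j}-(c+1)\kappa\big]\ge\kappa\mu.\tag{C.1}$$
Let $T$ be the support of $\beta_{0i}$. Comparing the objective (2.1) at $\widehat\beta$ and $\beta_{0i}$, we get
$$\tfrac12\|\delta\|_{2,n}^2-S_i^\top\delta\le c\mu\sum_jw_j\big(|\beta_{0i,j}|-|\widehat\beta_j|\big)\le2c\mu\sum_{j\in T}w_j|\delta_j|-c\mu\sum_jw_j|\delta_j|.$$
By (C.1), $w_j\le2\overline\upsilon$ and $|T|\le s$, it follows that
$$\tfrac12\|\delta\|_{2,n}^2+\kappa\mu\|\delta\|_{\ell_1}\le A\mu\sqrt s\,\|\delta\|_{\ell_2}.\tag{C.2}$$
In particular, $\|\delta\|_{\ell_1}\le(A/\kappa)\sqrt s\,\|\delta\|_{\ell_2}$. The bound on $s\Delta$ then gives
$$\|\delta\|_{2,n}^2=\delta^\top\widehat\Sigma\delta\ge d\|\delta\|_{\ell_2}^2-\Delta\|\delta\|_{\ell_1}^2\ge\tfrac d2\|\delta\|_{\ell_2}^2.$$
Inserting this in (C.2) yields $\|\delta\|_{\ell_2}\le4A\mu\sqrt s/d$. The right side of (C.2) is therefore at most $4A^2\mu^2s/d$, which bounds the other two norms. ∎

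### C.2 Proof of the Deviation Bound (Lemma B.2)

Lemma A.2 with $m=2$ and Assumption 4 give $s\Delta\to_{\mathrm P}0$. It remains to bound the scores.

Put $\nu:=1+\kappa/\overline\upsilon>1$. By Assumption 1.3, the variables $D_t=\varepsilon_{t,i}Z_{t-1,j}$ are martingale differences. Let $V_{i,j}$ be the corresponding $V$ in Lemma A.1. Apply Part 1 of that lemma with $\theta=z/(\upsilon_{i,j}\sqrt n)$ and $x=\nu z^2/2$. By the union bound, outside an event of probability at most $2p^2q\,e^{-\nu z^2/2}$,
$$|S_{i,j}|\le\frac{\mu\upsilon_{i,j}}2\Big(\frac{V_{i,j}}{n\upsilon_{i,j}^2}+\nu\Big)\qquad\text{for all }i,j.\tag{C.3}$$

This exceptional probability vanishes. Indeed, integrating the normal density over $[z,z+1]$ shows that $\gamma_n/(2p^2q)=1-\Phi(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}$. Hence
$$2p^2q\,e^{-\nu z^2/2}\le\gamma_n\sqrt{2\pi}\,\sup_{y\in\mathbb R}e^{[(y+1)^2-\nu y^2]/2}\to0,$$
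because $\gamma_n\to0$ and the supremum is a finite constant when $\nu>1$.

Finally, Lemma A.2 with $m=4$ and Assumption 4 give $\max_{i,j}|V_{i,j}/n-\upsilon_{i,j}^2|\to_{\mathrm P}0$. As $\upsilon_{i,j}\ge\underline\upsilon$, with probability tending to one we have $V_{i,j}\le\nu n\upsilon_{i,j}^2$ for all $i,j$. Then (C.3) gives $|S_{i,j}|\le\nu\mu\upsilon_{i,j}\le\mu(\upsilon_{i,j}+\kappa)$. ∎

### C.3 Proof of Theorem 1

**Step 1: The event.** Since $\mathrm E_{-1}[\varepsilon_{0,i}]=0$,
$$\mathrm E[Y_{0,i}^2Z_{-1,j}^2]=\upsilon_{i,j}^2+\mathrm E[(Z_{-1}^\top\beta_{0i})^2Z_{-1,j}^2]\ge\upsilon_{i,j}^2.$$
The processes $Y_{t,i}^2Z_{t-1,j}^2$, $\varepsilon_{t,i}^2Z_{t-1,j}^2$ and $Z_{t-1,l}^2Z_{t-1,j}^2$ belong to $\mathcal X_4$. By Lemma A.2 and Assumption 4, their expectations are at most $\overline\upsilon^2$, and their sample means differ from these expectations by $o_{\mathrm P}(1)$ uniformly. So with probability tending to one, $\mathcal E$ holds and, for all $i,j,l$,
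$$\upsilon_{i,j}-\kappa\le\widehat\upsilon_{i,j}(0)\le2\overline\upsilon,\qquad|\widehat\upsilon_{i,j}(\beta_{0i})-\upsilon_{i,j}|\le\frac\kappa2,\qquad\Big(\frac1n\sum_{t=1}^nZ_{t-1,l}^2Z_{t-1,j}^2\Big)^{1/2}\le2\overline\upsilon.\tag{C.4}$$
We work on this event. By (B.1), we may take $n$ so large that $2\overline\upsilon C_0s\mu\le\kappa/2$.

**Step 2: Induction.** The function $\widehat\upsilon_{i,j}$ is the Euclidean norm of an affine function of $\beta$. By the triangle inequality and the third part of (C.4), it is $2\overline\upsilon$-Lipschitz for the $\ell_1$-norm. With the second part of (C.4), this gives
$$|\widehat\upsilon_{i,j}(\beta)-\upsilon_{i,j}|\le\frac\kappa2+2\overline\upsilon\,\|\beta-\beta_{0i}\|_{\ell_1}\qquad\text{for all }\beta.\tag{C.5}$$

The initial loadings are admissible by the first part of (C.4). Suppose the loadings at step $k$ are admissible. Lemma B.1 gives $\|\widehat\beta_i^{(k)}-\beta_{0i}\|_{\ell_1}\le C_0s\mu$. By (C.5), the loadings at step $k+1$ are within $\kappa$ of $\upsilon_{i,j}$, so they are admissible too.

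Lemma B.1 thus applies to every equation at every step, and (B.1) turns its conclusion into (2.2). ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

We first bound the number of selected variables, following Belloni and Chernozhukov (2013). Let $\bar\phi$ be a constant with $\phi_{\max}(s\ln n,\Sigma)+d/2\le\bar\phi$ for all large $n$, and fix an integer $N>\bar\phi C_0^2/\kappa^2$. Intersect the event of Section C.3 with $\{Ns\Delta\le d/2\}$; the probability still tends to one. For large $n$, every principal submatrix of $\widehat\Sigma$ of order at most $Ns$ then has its eigenvalues in $[d/2,\bar\phi]$.

Fix $i$ and $K$. Let $\widehat\beta:=\widehat\beta_i^{(K)}$ have loadings $w$, support $\widehat T$ and error $\delta$, and write $\widetilde\beta:=\widetilde\beta_i^{(K)}$. The first-order conditions for (2.1) give
$$S_{i,j}-(\widehat\Sigma\delta)_j=c\mu w_j\operatorname{sign}(\widehat\beta_j),\qquad j\in\widehat T.\tag{D.1}$$
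By (C.1), $|(\widehat\Sigma\delta)_j|\ge\kappa\mu$ on $\widehat T$. If $\widehat T$ had a subset $J$ of size $Ns$, the Cauchy-Schwarz inequality and Lemma B.1 would give
$$Ns\kappa^2\mu^2\le\|(\widehat\Sigma\delta)_J\|_{\ell_2}^2\le\bar\phi\,\|\delta\|_{2,n}^2\le\bar\phi C_0^2\mu^2s,$$
contrary to the choice of $N$. Hence $|\widehat T|<Ns$.

The vector $\widetilde\beta-\widehat\beta$ is supported on $\widehat T$. Subtracting the normal equations for $\widetilde\beta$ from (D.1) shows that $|(\widehat\Sigma(\widetilde\beta-\widehat\beta))_j|=c\mu w_j\le A\mu/2$ for $j\in\widehat T$. The lower eigenvalue bound yields
$$\|\widetilde\beta-\widehat\beta\|_{\ell_2}\le A\mu\sqrt{Ns}/d.$$
The $\ell_1$-norm and the prediction norm of this vector are at most $\sqrt{Ns}$ and $\bar\phi^{1/2}$ times its $\ell_2$-norm, respectively. Theorem 1, (B.1) and the triangle inequality finish the proof. ∎

### D.2 Proof of Theorem 3

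As in Sun and Zhang (2012), we view the sqrt-Lasso as a Lasso with an estimated noise level. Put $\widehat\sigma_i:=\widehat Q_i(\beta_{0i})^{1/2}$ and $\dot\sigma_i:=\widehat Q_i(\dot\beta_i)^{1/2}$.

Since $\bar q=0$, the vectors $\varepsilon_0$ and $Z_{-1}$ are independent, so $\upsilon_{i,j}^2=\mathrm E[\varepsilon_{0,i}^2]\Sigma_{j,j}$. By Lemma B.2 and Lemma A.2 with $m=2$, with probability tending to one, $\mathcal E$ holds and
$$|\widehat\sigma_i\dot\upsilon_j-\upsilon_{i,j}|\le\kappa/2,\qquad\widehat\sigma_i^2\ge a_2/2\qquad\text{for all }i,j.\tag{D.2}$$
Work on this event and fix $i$. The loadings $w_j:=\widehat\sigma_i\dot\upsilon_j$ are admissible.

Let $\delta:=\dot\beta_i-\beta_{0i}$. The Cauchy-Schwarz inequality gives $\widehat\sigma_i\dot\sigma_i\ge\widehat\sigma_i^2-S_i^\top\delta$. Combining this with optimality in (4.1) and $|\dot\beta_{i,j}|\ge|\delta_j|-|\beta_{0i,j}|$, we obtain
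$$-S_i^\top\delta\le\widehat\sigma_i(\dot\sigma_i-\widehat\sigma_i)\le c\mu\sum_jw_j\big(2|\beta_{0i,j}|-|\delta_j|\big).$$
Comparing the outer terms and using (C.1) gives $\|\delta\|_{\ell_1}\le(A/\kappa)\|\beta_{0i}\|_{\ell_1}$. Since $|S_{i,j}|\le2\overline\upsilon\mu$ and $\kappa\le\overline\upsilon$, the same display then yields
$$\widehat\sigma_i|\dot\sigma_i-\widehat\sigma_i|\le(2\overline\upsilon A/\kappa)\,\mu\,\|\beta_{0i}\|_{\ell_1}.$$

Moreover, $d\|\beta_{0i}\|_{\ell_2}^2\le\mathrm E[(Z_{-1}^\top\beta_{0i})^2]\le\mathrm E[Y_{0,i}^2]\le\overline\upsilon$, so $\|\beta_{0i}\|_{\ell_1}\le\sqrt{s\overline\upsilon/d}$. Thus $\max_i|\dot\sigma_i/\widehat\sigma_i-1|$ is at most a constant times $\mu\sqrt s$, which tends to zero. By (D.2), for large $n$ we have $\dot\sigma_i>0$ and the loadings $\dot\sigma_i\dot\upsilon_j$ are admissible.

Multiplying the subgradient conditions for (4.1) at $\dot\beta_i$ by $2\dot\sigma_i$ gives those for (2.1) with these loadings. By convexity, $\dot\beta_i$ is a Lasso estimate with admissible loadings. Lemma B.1 and (B.1) complete the proof. ∎
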